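# A staircase of minimax variances for instrumental variable estimation under conditionally constant effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Levis, Kennedy and Keele (2024) give instrumental variable estimators of the average treatment effect, the effect among the treated, and the local average treatment effect that attain the nonparametric efficiency bound. We determine how far their variances can be lowered when the treatment effect is constant within levels of $d$ continuous covariates. We assume a binary instrument and treatment, overlap, a first stage bounded away from zero, bounded densities and light tails. The effect function has Hölder smoothness $\beta$, and the other nuisance functions have smoothness $\alpha\ge\beta$, with $\alpha+\beta>d/2$. At interior laws with smooth error densities, the local minimax variance of each estimand is the semiparametric bound $V_1$ when $\beta>d/4$. It is an explicit Bhattacharyya-type bound $V_k$ when $d/(2k+2)<\beta<d/(2k)$. At the thresholds themselves we only place it between adjacent steps. In a Gaussian family, every step can be strict, the gain over the nonparametric bound can be arbitrarily large, and $V_k$ increases to that bound as $k\to\infty$.

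## 1 Introduction

An instrumental variable (IV) does not by itself point identify a treatment effect. A further structural assumption is needed, and many have been proposed. Levis, Kennedy and Keele (2024), hereafter LKK, show that a long list of these assumptions lead to the same conditional Wald ratio. They estimate three averages of this ratio, corresponding to the average treatment effect (ATE), the effect among the treated (ATT), and the local average treatment effect (LATE). Under rate conditions, each estimator attains the nonparametric efficiency bound, which we call $V_\infty$.

The first assumption on their list is that the effect is constant within levels of the covariates: $Y=r(X)A+\varepsilon$, with the instrument independent of $\varepsilon$ given $X$. This restricts the observed law, since the instrument is then conditionally uncorrelated with every function of $\varepsilon$. The Wald ratio uses only the linear one. The usual tangent space calculation therefore gives a bound $V_1\le V_\infty$, and suggests that the whole gap can be recovered.

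In this paper we show that the recoverable part depends on the smoothness $\beta$ of $r$. Under the conditions of Section 2, with $\alpha\ge\beta$ and $\alpha+\beta>d/2$, the local minimax variance at a regular law is

$$
\begin{cases}V_1, & \beta>d/4,\\ V_k, & d/(2k+2)<\beta<d/(2k),\quad k=2,3,\dots,\end{cases}
$$

where $V_1\le V_2\le\dots\le V_\infty$ are given in closed form. The rate is $n^{-1/2}$ for every $\beta>0$, but the best constant can have infinitely many phase transitions.

The reason is as follows. A function of smoothness $\beta$ can oscillate by nearly $n^{-\beta/d}$ between neighboring observations. Such oscillation looks like a small random individual effect. Its $j$th moment matters at the $n^{-1/2}$ scale when $j\beta/d<1/2$. Each such moment beyond the first acts as a nuisance parameter that ordinary parametric submodels miss.

### 1.1 Other Related Topics

The nonparametric bound for the ATE is due to Wang and Tchetgen Tchetgen (2018). It is well known that full independence carries more information than a mean restriction. For finite-dimensional effects, see Robins and Tsiatis (1991), Hansen, McDonald and Newey (2010), Poirier (2017) and, for experiments with full compliance, Athey et al. (2023). Our $V_1$ is the analogue of these calculations for an unknown function $r$. The contribution here is the sequence of steps above it, with matching lower and upper bounds.

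Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable without smoothness. For quadratic and doubly robust functionals, the root-$n$ rate itself is lost below smoothness $d/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). We borrow random bump priors from that literature, and prescribe their moments as in Lepski, Nemirovski and Spokoiny (1999). Wang et al. (2008) used the fact that a rough mean can imitate noise.

The form of $V_k$ goes back to Bhattacharyya (1946). Estimating functions with higher-order orthogonality appear in Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024). Our lower bound shows that, in the present model, their extra variance is unavoidable. Our estimator also uses undersmoothing with sample splitting (Newey and Robins, 2018) and the generalized jackknife (Schucany, Gray and Owen, 1971).

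## 2 Notation and Core Assumptions

We observe $n$ independent copies of $O=(X,Z,A,Y)\sim P$. The covariates $X\in[0,1]^d$ have density $p$. The instrument $Z$ and treatment $A$ are binary, and $Y$ is real.

**Assumption 1 (Constant Additive Effects).** For some function $r$, the residual $\varepsilon=Y-r(X)A$ is independent of $Z$ given $X$, and has a conditional density $f(u\mid x)$.

The independence is implied by model (4) and Assumption 2(a) of LKK, with $\varepsilon=Y(0)$. Define

$$f_{az}(u\mid x)\,du=P(A=a,\ \varepsilon\in du\mid Z=z,X=x),\qquad h=f_{11}-f_{10},$$

so that $f_{0z}+f_{1z}=f$ for both $z$. Let $\pi(x)=P(Z=1\mid X=x)$, $\lambda_z=\int f_{1z}$, $\delta=\lambda_1-\lambda_0=\int h$ and $\rho(x)=P(A=1\mid X=x)$. Unmarked integrals and derivatives are in $u$, and we often suppress $x$. Under monotonicity, which we do not require, $h/\delta$ is the density of $Y(0)$ among compliers.

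Write $\|\cdot\|_\beta$ for the usual Hölder norm on $[0,1]^d$, involving derivatives up to order $\lceil\beta\rceil-1$. Fix positive constants $\alpha,\beta,c,L$.

**Assumption 2 (Boundedness and Smoothness).**

(a) $c\le p\le L$, $\ c\le\pi\le1-c$, $\ \delta\ge c$ and $f\le L$.

(b) $\|r\|_\beta\le L$.

(c) $\|\pi\|_\alpha\le L$, and $\|\int g(u)f_{az}(u\mid\cdot)\,du\|_\alpha\le L$ for all $a,z$ and all measurable $g$ with $|g(u)|\le e^{c|u|}$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2. Part (c) includes an exponential moment for $\varepsilon$. The next condition is imposed only on the law around which we localize.

**Assumption 3 (Regularity).** Assumptions 1 and 2 hold with some constants $c'>c$ and $L'<L$. Each $f_{az}$ is jointly continuous and positive, except that $f_{10}$ may vanish identically. For each $j\ge1$, the derivative $f_{1z}^{(j)}$ exists and satisfies $|f_{1z}^{(j)}(u\mid x)|\le C_j(1+|u|)^jf_{1z}(u\mid x)$.

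We call such laws *regular*. The exception allows one-sided non-compliance.

Put $R=Z/\pi-(1-Z)/(1-\pi)$. The conditional Wald ratio $E(RY\mid X)/\delta$ equals $r$. The three functionals of LKK therefore have the form $\theta(P)=E(\omega r)/E\omega$, where $\omega=E(W\mid X)$:

| Estimand | $\omega$ | $W$ |
|---|---|---|
| ATE | $1$ | $1$ |
| ATT | $\rho$ | $A$ |
| LATE | $\delta$ | $\delta+R(A-\lambda_Z)$ |

With $\varepsilon^\circ=\varepsilon-E(\varepsilon\mid X)$, the nonparametric influence functions in their Corollary 1 become

$$\dot\theta=\frac{W(r-\theta)+\omega R\,\varepsilon^\circ/\delta}{E\omega},\qquad V_\infty=E\dot\theta^2. \tag{1}$$

Throughout, $\theta$ is any one of the three. The lower local minimax variance at $P_0$ is

$$\underline{\mathcal V}(P_0)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal P:\ \mathrm{TV}(P,P_0)\le\eta} nE_P\{\widehat\theta-\theta(P)\}^2 .$$

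The upper one, $\overline{\mathcal V}(P_0)$, is defined with $\limsup$. All proofs are in the Appendices.

## 3 Lower Bounds for Causal Contrasts

### 3.1 A Hierarchy of Variances

We replace the linear function of $\varepsilon$ in (1) by a polynomial. Fix integers $N\ge k\ge1$. For each $x$ and $i\in\{0,1\}$, let $\phi_i$ minimize $E[\{Wr^i+R\phi(\varepsilon)\}^2\mid X=x]$ over polynomials of degree at most $N$ satisfying

$$\int\phi f=0,\qquad\int\phi'h=i\,\omega,\qquad\int\phi^{(j)}h=0\quad(2\le j\le k). \tag{2}$$

Define

$$F_i=Wr^i+R\phi_i(\varepsilon),\qquad D_{k,N}=\frac{F_1-\theta F_0}{E\omega},\qquad V_{k,N}=ED_{k,N}^2 .$$

Constrained least squares is linear in its data. Hence $\phi_1-\theta\phi_0$ minimizes $E[\{W(r-\theta)+R\phi(\varepsilon)\}^2\mid X]$ subject to (2) with $i=1$. It follows that $V_{k,N}$ decreases, as $N\to\infty$, to a limit $V_k$. The constraints are nested in $k$, and the linear function in (1) always satisfies them, so

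$$V_1\le V_2\le\dots\le V_\infty .$$

At a regular law, let $\Pi_k$ be the projection in $L^2(f(\cdot\mid x))$ onto

$$\mathcal H_k(x)=\operatorname{span}\{h'/f,\dots,h^{(k)}/f\},$$

and write $\|\cdot\|_x$ for the norm of that $L^2$ space.

**Lemma 1.** *At a regular law, let $G(\varepsilon,X)=\pi(1-\pi)\{E(R\dot\theta\mid X,\varepsilon)-E(R\dot\theta\mid X)\}$. Then*

$$V_k=V_\infty-E\left[\frac{\|G-\Pi_kG\|_X^2}{\pi(1-\pi)}\right].$$

*For the ATE this reads*

$$V_k=\operatorname{Var}r(X)+E\left[\Gamma_k(X)\,\frac{\operatorname{Var}(\varepsilon\mid X)}{\pi(1-\pi)\delta^2}\right],\qquad\Gamma_k(x)=\frac{\|\Pi_k\varepsilon^\circ\|_x^2}{\|\varepsilon^\circ\|_x^2}. \tag{3}$$

Thus $\Gamma_k$ is the fraction of the variance of $\varepsilon$ explained by $h'/f,\dots,h^{(k)}/f$. Replacing it by one in (3) gives the variance of LKK. Lemma 3 in Appendix A shows that $V_1$ is the information bound obtained from ordinary smooth submodels.

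### 3.2 The Cost of a Rough Effect Function

**Theorem 1.** *Let $P_0$ be regular. If $k=1$, or if $\beta<d/(2k)$, then $\underline{\mathcal V}(P_0)\ge V_k(P_0)$.*

The theorem holds for every $\alpha$, so smoother propensity scores, first stages and error laws do not help. It also holds when $r$ is constant under $P_0$, since it is the roughness allowed in nearby laws that matters.

## 4 Efficient Estimation

### 4.1 A Higher-Order Remainder

Let $T$ list the variables $Z^jAY^l$ and $Z^j(1-A)Y^l$, for $j\in\{0,1\}$ and $0\le l\le2N$. Put $t(x)=E(T\mid X=x)$. Let $s(x)$ be the subvector omitting the entries for $Z^jAY^l$ with $l\ge1$. When $\alpha\ge\beta$, the function $t$ is $\beta$-Hölder, uniformly over $\mathcal P$. The subvector $s$ does not involve $r$ and is uniformly $\alpha$-Hölder.

The quantities $\pi,\lambda_z,\delta=\lambda_1-\lambda_0$ and $\omega$ are rational functions of $s$. So are the moments of $h$, because

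$$\int u^lh=-E\{R(1-A)Y^l\mid X\}. \tag{4}$$

The Wald ratio $r$ is rational in $t$. Expanding $(Y-rA)^l$ shows the same for the conditional moments of $(Z,A,\varepsilon)$.

Given a candidate value $\bar t$, with subvector $\bar s$, we evaluate all these expressions at $\bar t$, using $\bar s$ alone for the first group and for (4). We then solve the Lagrange equations for $\phi_i$ and set

$$F_i(O;\bar t)=\overline W\,\bar r^{\,i}+\overline R\,\bar\phi_i(Y-\bar rA).$$

The proof of Lemma 2 shows that this is smooth in $\bar t$ near the compact closure $\mathcal K$ of $\{t(x):x\in[0,1]^d,P\in\mathcal P\}$. We extend it to all $\bar t$ by multiplying by a smooth cutoff that equals one near $\mathcal K$ and has compact support in that region of smoothness.

**Lemma 2.** *Uniformly over $P\in\mathcal P$, $x$ and $\bar t$,*

$$\big|E\{F_i(O;\bar t)\mid X=x\}-\omega(x)r(x)^i\big|\lesssim|\bar s-s(x)|\,|\bar t-t(x)|+|\bar t-t(x)|^{k+1}.$$

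The first term is a product of errors, as in LKK. The second is the price of using a nonlinear function of the residual, and (2) pushes it to order $k+1$.

### 4.2 Attaining the Bound

Suppose that $\alpha\ge\beta$ and $\min\{\alpha+\beta,(k+1)\beta\}>d/2$. Choose $\nu>0$ so small that

$$(1-3\nu)\min\{\alpha+\beta,(k+1)\beta\}>d/2,\qquad(1-3\nu)(1+4\beta/d)>1. \tag{5}$$

Fix an integer $J>1/(4\nu)$. Let $w_1,\dots,w_J$ solve the Vandermonde system $\sum_jw_j=1$ and $\sum_jw_jj^{-l}=0$ for $1\le l<J$. Put $m=\lceil n^{2\nu}\rceil$.

1. Partition $[0,1]^d$ into $K\asymp n^{1-3\nu}$ cubes of side $\ell$. For a cube $B$, let $q_B(x)$ list the monomials of degree below $\lceil\alpha\rceil$, in coordinates that rescale $B$ to the unit cube.

2. For a pair of matrices $b=(Q,M)$, define the least squares fit $t(x;b)=M^\top Q^{-1}q_B(x)$ on $B$. By Assumption 2, the population values $b_B=E\{(q_Bq_B^\top,q_BT^\top)\mid X\in B\}$ lie in a fixed compact set on which $Q$ is positive definite. Multiply $t(x;b)$ by a smooth cutoff in $b$ that equals one near this set and has compact support where $Q$ is invertible.

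3. Reserve $\lfloor n/\log n\rfloor$ observations as a pilot sample. Let $\widehat b_{Bj}$ be the empirical version of $b_B$ from the first $jm$ pilot observations in $B$. For $X\in B$, set
$$\widetilde F_i(O)=\sum_{j=1}^Jw_j\,F_i\{O;t(X;\widehat b_{Bj})\}.$$

4. Let $\widehat F_i$ be the mean of $\widetilde F_i$ over the remaining observations, or zero if some cube has fewer than $Jm$ pilot observations. Report
$$\widehat\theta_{k,N}=\widehat F_1/\max(\widehat F_0,c^2/2).$$

**Theorem 2.** *Suppose $\alpha\ge\beta$, $\alpha+\beta>d/2$ and $\beta>d/(2k+2)$. For each fixed $N\ge k$,*

$$\sup_{P\in\mathcal P}\ nE_P\big\{\widehat\theta_{k,N}-\theta(P)-\mathbb P_nD_{k,N}\big\}^2\to0,$$

*where $\mathbb P_n$ is the empirical mean. In particular, $nE_P\{\widehat\theta_{k,N}-\theta(P)\}^2-V_{k,N}(P)\to0$ uniformly over $\mathcal P$.*

Together the two theorems give our main result.

**Corollary 1.** *Suppose $\alpha\ge\beta$ and $\alpha+\beta>d/2$. Let $P_0$ be regular and put $k=\max\{1,\lfloor d/(2\beta)\rfloor\}$. If $\beta\notin\{d/4,d/6,d/8,\dots\}$, then*

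$$\underline{\mathcal V}(P_0)=\overline{\mathcal V}(P_0)=V_k(P_0),$$

*and a single estimator sequence attains this value at every regular law. If $\beta=d/(2k)$ with $k\ge2$, then $V_{k-1}\le\underline{\mathcal V}\le\overline{\mathcal V}\le V_k$ at $P_0$.*

## 5 Applications

### 5.1 When the Nonparametric Bound Is Optimal

**Proposition 1.** *For the ATE at a regular law, $V_k=V_\infty$ if and only if $\{u-E(\varepsilon\mid X=x)\}f$ is a linear combination of $h',\dots,h^{(k)}$ for almost every $x$. If $h=\delta f$, then for any $k$ this happens if and only if $\varepsilon$ is Gaussian given $X=x$ for almost every $x$.*

For $k=1$, the condition says that $h(u)\propto\int_u^\infty\{v-E(\varepsilon\mid X=x)\}f(v)\,dv$. This is the zero-bias transform of Goldstein and Reinert (1997). The case $h=\delta f$ is that of compliance unrelated to the untreated outcome. There, under the conditions of Corollary 1, any departure from normality allows a strict improvement on $V_\infty$, however small $\beta$ is.

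### 5.2 An Infinite Staircase

Let $X$ be uniform, $\pi=1/2$ and $r$ constant. Let $f$ be the $N(0,1)$ density, let $f_{10}=0$, and let $f_{11}=h$ be $\delta$ times the $N(\mu,1-\kappa)$ density, where

$$0<\kappa<1,\qquad0<\delta<\sqrt{1-\kappa}\;e^{-\mu^2/(2\kappa)}.$$

The bound on $\delta$ gives $h<f$. This is a trial with one-sided non-compliance in which compliers have less variable outcomes than the population. It is regular for all $\alpha,\beta$, with suitable $c,L$.

**Proposition 2.** *In this trial, $V_\infty=4/\delta^2$ and $V_k=\Gamma_kV_\infty$ for all three estimands. Moreover:*

*(a) $\Gamma_k\to1$ as $k\to\infty$.*

*(b) For each $\kappa$ and all but countably many $\mu$, we have $\Gamma_1<\Gamma_2<\Gamma_3<\cdots$.*

*(c) If $\mu=0$, then*
$$\Gamma_k=(1-\kappa^2)^{3/2}\sum_{i=0}^{\lfloor(k-1)/2\rfloor}\frac{(2i+1)!}{4^i(i!)^2}\,\kappa^{2i}.$$

By (b), every threshold in Corollary 1 can be a jump at one and the same law. By (c), $V_k/V_\infty\to0$ as $\kappa\to1$ for each $k$, although the first stage must weaken in this limit. By (a), for a fixed trial the gain disappears as $\beta\downarrow0$.

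For example, take $\mu=0$ and $\kappa=3/4$, so that the complier standard deviation is half that of the population.

| Smoothness of $r$ | Minimax variance divided by $V_\infty$ |
|---|---|
| $\beta>d/6$ | 0.29 |
| $d/10<\beta<d/6$ | 0.53 |
| $d/14<\beta<d/10$ | 0.71 |
| $d/18<\beta<d/14$ | 0.82 |

## 6 Discussion

Under conditionally constant effects, the attainable variance can differ from both the nonparametric and the semiparametric bound. In the trials of Section 5.2, the variance of LKK can be improved at every positive smoothness, and it is the exact limit of the minimax variance as that smoothness vanishes.

We have not determined the constant at $\beta=d/(2k)$ when $V_{k-1}<V_k$, and our upper bound does not cover $\alpha<\beta$ or $\alpha+\beta\le d/2$. The estimator uses the constants of the model, and we make no claim about its finite-sample behavior. Its gains also rest on Assumption 1. The results do not extend to the weaker homogeneity assumptions under which the estimators of LKK remain valid.

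# Appendices

## A Proofs of Results in Section 3

Let $\mathcal N_k(x)$ be the set of $\phi\in L^2(f(\cdot\mid x))$ orthogonal to the constants and to $\mathcal H_k(x)$.

**Proof of Lemma 1.** By Assumption 3, $|h^{(j)}|\le2C_j(1+|u|)^jf$. Hence $h^{(j)}/f\in L^2(f)$. For a polynomial $\phi$, all products $\phi^{(l)}h^{(j)}$ are integrable, so integration by parts gives $\int\phi^{(j)}h=(-1)^j\int\phi h^{(j)}$.

Subtracting the linear solution of (2), we see that $D_{k,N}$ minimizes the conditional second moment of $\dot\theta+R\phi(\varepsilon)$ over polynomials $\phi\in\mathcal N_k(X)$ of degree at most $N$. For centered $\phi$, conditional independence of $Z$ and $\varepsilon$ gives

$$E\{(\dot\theta+R\phi)^2\mid X\}=E(\dot\theta^2\mid X)+\frac{2\langle G,\phi\rangle_X+\|\phi\|_X^2}{\pi(1-\pi)}. \tag{6}$$

Over all of $\mathcal N_k(X)$, the numerator is minimized at $\phi=-(G-\Pi_kG)$, with value $-\|G-\Pi_kG\|_X^2$.

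Polynomials are dense in $L^2(f)$ because $f$ has an exponential moment. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. The polynomial minima therefore decrease to the minimum over $\mathcal N_k(X)$, and dominated convergence proves the first formula. For the ATE, $G=\varepsilon^\circ/\delta$, which gives (3). ∎

We next introduce the directions used in the lower bound. Consider perturbations

$$p_\tau=p+\tau\dot p,\qquad\pi_\tau=\pi+\tau\dot\pi,\qquad f^\tau_{az}=f_{az}+\tau\dot f_{az}. \tag{7}$$

All dotted functions are infinitely differentiable, $\dot p$ integrates to zero, and each $\dot f_{az}$ has compact support in $(x,u)$. The sum $\dot f_{0z}+\dot f_{1z}$ does not depend on $z$ and integrates to zero in $u$. We take $\dot f_{10}=0$ if $f_{10}\equiv0$. Put

$$S_0=\frac{\dot p}{p}+R\dot\pi+\frac{\dot f_{AZ}}{f_{AZ}}(\varepsilon\mid X),\qquad S_j=(-1)^jA\,\frac{f^{(j)}_{1Z}}{f_{1Z}}(\varepsilon\mid X)\quad(j\ge1).$$

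Let $\mathcal S_k$ be the linear space of all $S=S_0+\sum_{j=1}^kg_j(X)S_j$ with smooth $g_j$. The elements of $\mathcal S_1$ are the scores of the ordinary submodels that combine (7) with $r+\tau g_1$.

**Lemma 3.** *At a regular law, $\sup_{S\in\mathcal S_k\setminus\{0\}}(E\dot\theta S)^2/ES^2=V_k$. Moreover,*

$$E\dot\theta S=E\dot\theta S_0+E(\omega g_1)/E\omega. \tag{8}$$

**Proof.** For $j\ge1$ we have $E(S_j\mid X,Z,A)=0$ and

$$E\{R\phi(\varepsilon,X)S_j\mid X\}=(-1)^j\int\phi h^{(j)}. \tag{9}$$

For $\phi=\varepsilon^\circ$, the right side is $\delta$ if $j=1$ and zero otherwise. This proves (8).

Let $D(X,Z,A,\varepsilon)\in L^2$ have mean zero and be orthogonal to $\mathcal S_k$.

- Varying $\dot p$ and $\dot\pi$ gives $E(D\mid X,Z)=0$.
- Taking $\dot f_{1z}=-\dot f_{0z}$, for one $z$ at a time, shows that $D$ is almost surely a function of $(X,Z,\varepsilon)$. For $z=0$ this is automatic if $f_{10}\equiv0$.
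- Taking $\dot f_{00}=\dot f_{01}$, with the other perturbations zero, shows that $E(D\mid X,\varepsilon)$ does not depend on $\varepsilon$. It is therefore zero.

Thus $D=R\phi(\varepsilon,X)$ with $\phi$ conditionally centered, and (9) gives $\phi(\cdot,x)\in\mathcal N_k(x)$ almost everywhere. Conversely, such a $D$ is orthogonal to $\mathcal S_k$, by (9) and the constraint on $\dot f_{0z}+\dot f_{1z}$.

The supremum is the squared norm of the projection of $\dot\theta$ onto the closure of $\mathcal S_k$. It therefore equals the minimum of $E(\dot\theta+D)^2$ over these $D$, which is $V_k$ by (6). ∎

**Proof of Theorem 1.** Fix a nonzero $S\in\mathcal S_k$. By Lemma 3, it suffices to show that $\underline{\mathcal V}(P_0)\ge(E\dot\theta S)^2/ES^2$. Suppose first that $\beta<d/(2k)$.

*Step 1: the prior.* Fix $\gamma>0$. Choose a smooth $\psi$ with values in $[0,1]$, supported in the open unit cube and equal to one on a set of volume at least $1-\gamma$. Partition $[0,1]^d$ into $K\asymp n\log n$ cubes $B$ of side $\ell$, with centers $x_B$ and rescaled bumps $\psi_B$. Put

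$$b_n=\ell^\beta/\log n,\qquad\tau_n=n^{-1/2}\log n.$$

With $g_0=0$, let $v_{B0},\dots,v_{Bk}$ solve the Vandermonde system

$$\sum_{i=0}^kv_{Bi}\frac{(b_ni)^j}{j!}=g_j(x_B),\qquad j=0,\dots,k. \tag{10}$$

Then $|v_{Bi}|\lesssim b_n^{-k}$. Since $k\beta<d/2$, we have $\tau_nb_n^{-k}\to0$. So for large $n$ and $|\tau|\le\tau_n$, the numbers $w_{Bi}(\tau)=(k+1)^{-1}+\tau v_{Bi}$ form a probability vector.

Given $\tau$, draw independent indices $I_B\in\{0,\dots,k\}$ with these probabilities, and set $e=b_n\sum_BI_B\psi_B$. Let $P_{\tau,I}$ have components (7) and effect function $r+e$. It satisfies Assumption 1. Since $\|e\|_\beta\lesssim1/\log n$ and $\tau_n\to0$, the slack in Assumption 3 puts it in $\mathcal P$ for large $n$.

*Step 2: the information.* We bound the Fisher information $\mathcal I_n(\tau)$ of the sample after $I$ is integrated out. All bounds are uniform in $|\tau|\le\tau_n$, and $C$ may change from line to line. We keep writing $\varepsilon=Y-r(X)A$ with the original $r$.

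Given all the $(X_l,Z_l)$, the data in different cubes are independent. If $B$ contains $n_B$ observations, the conditional density of their $(A_l,\varepsilon_l)$ is

$$\mathcal L_\tau=\sum_iw_{Bi}(\tau)\Lambda_\tau(b_ni),\qquad\Lambda_\tau(y)=\prod_{l=1}^{n_B}f^\tau_{a_lz_l}\{u_l-y\psi_B(x_l)a_l\mid x_l\}.$$

Write $\Lambda=\Lambda_0(0)$ and $\mathcal E=\prod_le^{c|u_l|/4}$. Assumption 2(c) gives $\int\Lambda\mathcal E^4\le C^{n_B}$, where the integral includes summation over the $a_l$.

When $f_{1z}$ is positive, Assumption 3 gives

$$|\log f_{1z}(u-y)-\log f_{1z}(u)|\le C|y|(1+|u|)\qquad(|y|\le1).$$

Also, each nonzero $f_{az}$ is bounded below on compact sets. These facts, the derivative bounds in Assumption 3, and the product rule show that, for large $n$, $|y|\le kb_n$ and $0\le j\le k+1$,

$$\Lambda_\tau(y)\ge C^{-n_B}\Lambda/\mathcal E,\qquad|\partial_y^j\Lambda_\tau(y)|+|\partial_\tau\partial_y^j\Lambda_\tau(y)|\le C^{n_B}\Lambda\mathcal E. \tag{11}$$

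Taylor's theorem in $y$, together with (10) and $\sum_i|v_{Bi}|b_n^{k+1}=O(b_n)$, now yields

$$\partial_\tau\mathcal L_\tau=\sum_{j=1}^kg_j(x_B)\,\partial_y^j\Lambda_\tau(0)+\sum_iw_{Bi}(\tau)\,\partial_\tau\Lambda_\tau(b_ni)+O(b_n)\,C^{n_B}\Lambda\mathcal E. \tag{12}$$

Hence the conditional information $\int(\partial_\tau\mathcal L_\tau)^2/\mathcal L_\tau$ of a cube is at most $C^{n_B}$. Cubes with two or more observations contribute in total at most

$$K\sum_{j\ge2}\frac{(Cn/K)^j}{j!}=O(n^2/K)=o(n).$$

When $n_B=1$, (11) gives $|\Lambda_\tau(y)-\Lambda|\le o(1)\Lambda\mathcal E$. In particular, $\mathrm{TV}(P_{\tau,I},P_0)\to0$ uniformly. Together with (12), it also gives

$$|\mathcal L_\tau-\Lambda|+|\partial_\tau\mathcal L_\tau-\Lambda S^B|\le o(1)\Lambda\mathcal E,\qquad S^B=\frac{\dot f_{AZ}}{f_{AZ}}+\sum_{j=1}^kg_j(x_B)\psi_B^jS_j .$$

Since $|S^B|\le C\mathcal E$ and $\mathcal L_\tau\ge\Lambda/(C\mathcal E)$, it follows that

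$$|(\partial_\tau\mathcal L_\tau)^2/\mathcal L_\tau-\Lambda(S^B)^2|\le o(1)\Lambda\mathcal E^4 .$$

The information of such a cube is therefore $E\{(S^B)^2\mid X,Z\}+o(1)$. The bump equals one outside a set of probability $O(\gamma)$, and the $g_j$ are continuous. Adding the information in the $(X_l,Z_l)$, whose score is orthogonal to the rest, we obtain

$$\mathcal I_n(\tau)\le n\{ES^2+O(\gamma)+o(1)\}. \tag{13}$$

*Step 3: the target.* Let $Q_\tau$ be the probability measure with density proportional to $\omega_\tau p_\tau$. It does not depend on $e$, and $\theta(P_{\tau,I})=\int(r+e)\,dQ_\tau$. Let $\vartheta(\tau)$ be the mean of this quantity over $I$. Its variance over $I$ is $O(b_n^2/K)=o(1/n)$.

By (10), the mean of $e$ on $B$ is $\{kb_n/2+\tau g_1(x_B)\}\psi_B$. Since $\dot\theta$ is the nonparametric influence function, the derivative of $\int r\,dQ_\tau$ at zero is $E\dot\theta S_0$. Thus (8) gives

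$$\vartheta'(\tau)=E\dot\theta S+O(\gamma)+o(1). \tag{14}$$

*Step 4: conclusion.* Give $\tau/\tau_n$ the density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$, so that the prior information is $10/\tau_n^2=o(n)$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies

$$\mathbb E\{\widehat\theta-\vartheta(\tau)\}^2\ge\frac{\{\mathbb E\vartheta'(\tau)\}^2}{\mathbb E\,\mathcal I_n(\tau)+10/\tau_n^2},$$

where $\mathbb E$ also averages over the prior. By Step 3, replacing $\vartheta(\tau)$ with $\theta(P_{\tau,I})$ changes the root mean squared error by $o(n^{-1/2})$. For each $\eta>0$, the prior is eventually supported in the neighborhood defining $\underline{\mathcal V}$. Insert (13) and (14), let $n\to\infty$, and then let $\gamma\to0$.

For $k=1$ and arbitrary $\beta$, use the deterministic perturbation $e=\tau g_1$ instead. The observations are then independent given $\tau$. The single-observation calculation gives (13) and (14) with $\gamma=0$, and Step 4 is unchanged. ∎

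## B Proofs of Results in Section 4

Constants here may depend on $k,N,J$ and the model constants, but not on $P$ or $n$.

**Proof of Lemma 2.** The quadratic part of the criterion defining $\phi_i$ is $\int\phi^2f/\{\pi(1-\pi)\}$. It is uniformly positive definite in the coefficients of $\phi$. Indeed, $f$ is bounded and uniformly tight. On a bounded interval, the Lebesgue measure of $\{|\phi|\le\eta\}$ tends to zero with $\eta$, uniformly over unit coefficient vectors.

On the monomials $1,u,\dots,u^k$, the constraints (2) form a triangular matrix with diagonal $1,\delta,2!\,\delta,\dots,k!\,\delta$. The Lagrange system is therefore invertible on $\mathcal K$, and hence on a neighborhood of it. By Cramer's rule, $\bar\phi_i$ is smooth in $\bar t$ there. After the cutoff, $F_i(O;\bar t)$ and each of its derivatives in $\bar t$ are $O\{(1+|Y|)^N\}$.

The left side of the claim is thus bounded, so we may assume that $|\bar t-t|$ is small and the cutoff equals one. Put $e=r-\bar r=O(|\bar t-t|)$ and

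$$m_z=E\{\bar\phi_i(\varepsilon+eA)\mid X=x,Z=z\}=\int\bar\phi_if+\int\{\bar\phi_i(u+e)-\bar\phi_i(u)\}f_{1z}.$$

Since $\int\phi_if=0$, we have $m_z=O(|\bar t-t|)$. Therefore

$$
\begin{aligned}
E\{\overline R\,\bar\phi_i(Y-\bar rA)\mid X=x\}&=m_1-m_0+(\pi-\bar\pi)\Big(\frac{m_1}{\bar\pi}+\frac{m_0}{1-\bar\pi}\Big)\\
&=\sum_{j=1}^N\frac{e^j}{j!}\int\bar\phi_i^{(j)}h+O(|\bar s-s||\bar t-t|).
\end{aligned}
$$

The polynomial $\bar\phi_i$ satisfies the derivative constraints in (2) exactly, with $\omega$ and the moments (4) computed from $\bar s$. Hence $\int\bar\phi_i^{(j)}h=i\omega\,1\{j=1\}+O(|\bar s-s|)$ for $1\le j\le k$. The last display is thus $i\omega e$, up to the claimed error.

Finally, $E(\overline W\mid X)=\omega$ for the ATE and ATT. For the LATE,

$$E(\overline W\mid X)-\delta=(\pi-\bar\pi)\Big(\frac{\lambda_1-\bar\lambda_1}{\bar\pi}+\frac{\lambda_0-\bar\lambda_0}{1-\bar\pi}\Big)=O(|\bar s-s|^2).$$

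The identity $\omega\bar r^{\,i}+i\omega e=\omega r^i$, for $i\in\{0,1\}$, completes the proof. ∎

**Proof of Theorem 2.** Each cube has expected pilot count of order $n^{3\nu}/\log n$, which dominates $Jm$. By Chernoff's bound, the probability that some cube has too few observations is smaller than every power of $1/n$. This event is negligible in mean square. Off this event, condition on the cube labels of the pilot sample. The observations used in each cube are then independent draws from $P(\cdot\mid X\in B)$, and different cubes are independent.

The population least squares fit reproduces polynomials and is bounded as an operator in the supremum norm. Hence, uniformly over $x\in B$,

$$|t(x;b_B)-t(x)|\lesssim\ell^\beta,\qquad|s(x;b_B)-s(x)|\lesssim\ell^\alpha .$$

It follows that $E\|\widetilde F_i-F_i\|_{L^2(P)}^2\lesssim\ell^{2\beta}+1/m\to0$. By sample splitting, and because the pilot is a vanishing fraction of the sample,

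$$\widehat F_i=\mathbb P_nF_i+\sum_BP(X\in B)\sum_jw_jH_B(\widehat b_{Bj})+o_{L^2}(n^{-1/2}), \tag{15}$$

where $H_B(b)=E[F_i\{O;t(X;b)\}-\omega r^i\mid X\in B]$. The function $H_B$ and its derivatives of each order are uniformly bounded. Lemma 2 and this boundedness give

$$|H_B(b_B)|\lesssim\ell^{\alpha+\beta}+\ell^{(k+1)\beta},\qquad|H_B(b)|\lesssim\ell^{2\beta}+|b-b_B|^2. \tag{16}$$

To bound the mean of the double sum in (15), expand $H_B$ about $b_B$ to order $2J-1$. The remainder has expectation $O(m^{-J})$. Each central moment of an average of $jm$ independent copies is a polynomial in $1/(jm)$, with bounded coefficients and no constant term. The weights $w_j$ cancel all powers below the $J$th. The mean is therefore

$$O(\ell^{\alpha+\beta}+\ell^{(k+1)\beta}+m^{-J})=o(n^{-1/2}),$$

by (5) and the choice of $J$.

By independence across cubes and the second bound in (16), the variance of the double sum is $O\{K^{-1}(\ell^{4\beta}+m^{-2})\}$. This is $o(1/n)$, by (5) and $Km^2\asymp n^{1+\nu}$. Thus $\widehat F_i=\mathbb P_nF_i+o_{L^2}(n^{-1/2})$, uniformly over $\mathcal P$.

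We have $EF_0=E\omega\ge c^2$ and $EF_1=\theta E\omega$. The truncated ratio differs from its linearization at this point by at most $C\min(|\Delta|,|\Delta|^2)$, where $\Delta=(\widehat F_i-EF_i)_{i=0,1}$. Since $E(\mathbb P_nF_i-EF_i)^4=O(n^{-2})$, this difference is $o_{L^2}(n^{-1/2})$. The linear term is $\mathbb P_nD_{k,N}+o_{L^2}(n^{-1/2})$. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 1, applied with $k-1$ at a threshold. For the upper bound, the stated $k$ always satisfies $\beta>d/(2k+2)$.

The map $P\mapsto V_{k,N}(P)$ is continuous in total variation on $\mathcal P$. Indeed, convergence in total variation and the uniform moment bounds imply convergence of $p$ and $tp$ in $L^1$. Since $p\ge c$ and $t$ is bounded, $t$ converges in $L^1$ too. The functions $F_i(O;t)$ are Lipschitz in $t$ with a polynomial envelope, so their first and second joint moments converge.

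Theorem 2 now gives $\overline{\mathcal V}(P_0)\le V_{k,N}(P_0)$ for every $N$, and we let $N\to\infty$. The convergence in Theorem 2 is uniform over $\mathcal P$, so it persists along some sequence $N_n\to\infty$ that does not depend on $P_0$. For every fixed $N$, eventually $V_{k,N_n}\le V_{k,N}$. Hence $\widehat\theta_{k,N_n}$ attains $V_k$ at every regular law. ∎

## C Proofs of Results in Section 5

**Proof of Proposition 1.** By (3), $V_k=V_\infty$ exactly when $\varepsilon^\circ\in\mathcal H_k(x)$ almost everywhere. This is the stated condition.

If $h=\delta f$, taking Fourier transforms of the condition shows that the characteristic function $\varphi$ of $f$ solves $\varphi'=Q\varphi$ for a polynomial $Q$. So $\varphi$ is the exponential of a polynomial. The theorem of Marcinkiewicz (1939) states that any such characteristic function is Gaussian. Conversely, a Gaussian $f$ satisfies the condition with $k=1$. ∎

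**Proof of Proposition 2.** Since $r=\theta$ and $\omega$ is constant, $\dot\theta=R\varepsilon/\delta$ for all three estimands. Lemma 1 gives the first claim. Let $\varphi_y$ be the $N(\mu+y,1-\kappa)$ density.

(a) Suppose a centered $\phi\in L^2(f)$ is orthogonal to every $h^{(j)}/f$ with $j\ge1$. The analytic function $y\mapsto\int\phi\varphi_y$ is then constant. Completeness of the normal location family makes $\phi$ constant, hence zero. Thus $\bigcup_k\mathcal H_k$ is dense among centered functions, and $\Gamma_k\to1$.

For the other parts, put

$$w=1-\kappa^2,\qquad q(y)=\frac{\kappa y^2}{2w}-\frac{\mu y}{1+\kappa},\qquad C=w^{-1/2}e^{\mu^2/(1+\kappa)}.$$

Completing the square gives

$$e^{q(y)+q(y')}\int\frac{\varphi_y\varphi_{y'}}f=Ce^{yy'/w}.$$

So the Taylor coefficients $e_j$ of $y\mapsto e^{q(y)}\varphi_y/f$ are orthogonal in $L^2(f)$, with $\|e_j\|^2=C/(j!\,w^j)$. Also, $e_0,\dots,e_k$ span the same space as $h/f$ and $\mathcal H_k$.

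Constants are orthogonal to $\mathcal H_k$ but not to $h/f$. Hence $\Gamma_k$ is the minimum over $b\in\mathbb R$ of the squared norm of the projection of $u-\mu+b$ onto this larger space. Write $e^{q(y)}=\sum_jq_jy^j$, with $q_{-1}=0$. Since $\int(u-\mu+b)\varphi_y=y+b$, we have $\langle u-\mu+b,e_j\rangle=bq_j+q_{j-1}$. Therefore

$$\Gamma_k=C^{-1}\min_b\sum_{j=0}^kj!\,w^j(bq_j+q_{j-1})^2. \tag{17}$$

(b) Let $k\ge2$. The unique minimizer in (17) at order $k-1$ is

$$b^*=-\frac{\sum_{j<k}j!\,w^jq_jq_{j-1}}{\sum_{j<k}j!\,w^jq_j^2},$$

and $\Gamma_k=\Gamma_{k-1}$ requires $b^*q_k+q_{k-1}=0$. Put $v=-\mu/(1+\kappa)$. Each $q_j$ is a polynomial in $v$ with leading term $v^j/j!$. As $v\to\infty$, we have $b^*\sim-(k-1)/v$, whereas $-q_{k-1}/q_k\sim-k/v$. The required equation is thus a nontrivial rational equation in $\mu$, with finitely many solutions. Taking the union over $k$ proves (b).

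(c) When $\mu=0$, the odd coefficients vanish and $q_{2i}=\{\kappa/(2w)\}^i/i!$. The minimum in (17) is at $b=0$, and substitution gives the stated sum. ∎
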